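# A Short Proof of the Unbiasedness Theorem for Generalized Likelihood Ratio Method By Push-Out and Fatou's Lemma

Claude

*Autonomous unpublished manuscript*

## Abstract

The generalized likelihood ratio (GLR) method estimates derivatives of expectations of discontinuous sample performances. Peng, Fu, Hu, L'Ecuyer, and Tuffin established its unbiasedness, under tail and integrability conditions, when the performance is a measurable function of a smooth change of variables and the input has a smooth density on $\mathbb{R}^n$. We give a short, self-contained proof of their theorem under the same conditions. The performance function, which may be unbounded, is neither truncated nor smoothed, and the proof needs no integration by parts and no uniform convergence. It also shows that the tail condition can be dropped when the range of the change of variables does not depend on the parameter.

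## 1 Introduction

Many quantities computed by simulation are expectations that depend on a parameter $\theta$, and their derivatives are needed in sensitivity analysis and optimization. Infinitesimal perturbation analysis differentiates the sample performance, which generally has to be continuous in $\theta$ [3]. The likelihood ratio (LR) method differentiates the input density instead. It tolerates discontinuities, provided that $\theta$ enters only through that density [4]. Push-out LR [12] moves $\theta$ into the density by a change of variables, and in its classical form it needs an explicit transformation and a support that does not move with $\theta$.

The generalized LR (GLR) method of Peng et al. [7] treats sample performances $\varphi(g(X;\theta))$, with $g$ smooth and $\varphi$ only measurable, without computing an inverse of $g$. It is extended to uniform inputs in [6]. Theorem 1 of Peng et al. [5] establishes unbiasedness when $g$ is one-to-one with a nonsingular Jacobian, $X$ has a smooth density on $\mathbb{R}^n$, and tail and integrability conditions hold. Their proof truncates $\varphi$, smooths it, integrates by parts on a cube, and then removes the three approximations.

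Puchhammer and L'Ecuyer [9] obtain closely related density estimators from LR and a change of variables. The work closest to ours is that of Ren and Fu [10], who derive GLR for bounded $\varphi$ by combining push-out with the Leibniz rule for moving domains. They also smooth $\varphi$, and they treat unbounded supports in outline. The Leibniz approach is continued in [11], which we have not been able to consult.

In this work, we prove the theorem of [5] without approximating $\varphi$. If $p(\cdot;\theta)$ is the density of $g(X;\theta)$, then

$$\mathbb{E}[\varphi(g(X;\theta))]=\int\varphi(y)\,p(y;\theta)\,dy .$$

We apply the fundamental theorem of calculus in $\theta$ with $y$ held fixed, and integrate over $y$ only afterward. While $y$ is fixed, $\varphi(y)$ is just a number, so its discontinuities and its growth play no role.

Section 2 states the theorem. Section 3 compares the proof with earlier ones and relaxes the tail condition, and Section 4 concludes. Complete proofs are in the appendix.

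## 2 Generalized Likelihood Ratio Method

Let $X$ have density $f(x;\theta)$ on $\mathbb{R}^n$, where $\theta$ is a real parameter. Let $\varphi:\mathbb{R}^n\to\mathbb{R}$ be measurable, and let $g(\cdot;\theta):\mathbb{R}^n\to\mathbb{R}^n$ have Jacobian matrix $J_g=(\partial g_i/\partial x_j)$. The goal is to estimate the derivative of

$$\mu(\theta):=\mathbb{E}[\varphi(g(X;\theta))]. \tag{1}$$

With $e_i$ the $i$-th unit vector, define $r=(r_1,\dots,r_n)^T:=J_g^{-1}\partial_\theta g$ and

$$w:=\partial_\theta\log f-\operatorname{trace}\left(J_g^{-1}\partial_\theta J_g\right)+\sum_{i=1}^n e_i^TJ_g^{-1}(\partial_{x_i}J_g)\,r-r^T\nabla_x\log f. \tag{2}$$

The GLR estimator is $\varphi(g(X;\theta))\,w(X;\theta)$. The conditions of [5] are as follows, where $\Theta$ is a compact neighborhood of the parameter value of interest.

(A.1) For $\theta\in\Theta$, the map $g(\cdot;\theta)$ is one-to-one with a nonsingular Jacobian, and $f(\cdot;\theta)$ is supported on $\mathbb{R}^n$. On $\mathbb{R}^n\times\Theta$, $g$ is $C^2$ and $f$ is $C^1$.

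(A.2) For $i=1,\dots,n$,

$$\tau_i(x_i):=\int_{\mathbb{R}^{n-1}}\sup_{\theta\in\Theta}|r_i(x;\theta)f(x;\theta)|\prod_{j\ne i}dx_j\longrightarrow0\quad\text{as }x_i\to\pm\infty .$$

(A.3) The function $S(x):=\sup_{\theta\in\Theta}|\varphi(g(x;\theta))\,w(x;\theta)f(x;\theta)|$ is integrable on $\mathbb{R}^n$.

**Remark 1.** *Nonsingularity of $J_g$ is a standing requirement in Section 2 of [5] and is needed to define $w$. The map $g(\cdot;\theta)$ need not be onto, and its range may move with $\theta$. Existence of the expectation (1) is implicit in [5], and we need it at only one parameter value. For $n=1$, the integral in (A.2) means its integrand.*

**Theorem 1** (Peng et al. [5])**.** *Assume (A.1)–(A.3). Let $I\subset\Theta$ be an open interval such that $\mathbb{E}|\varphi(g(X;\theta))|<\infty$ for some $\theta\in I$. Then $\mu$ is finite and continuously differentiable on $I$, and*

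$$\mu'(\theta)=\mathbb{E}[\varphi(g(X;\theta))\,w(X;\theta)],\qquad\theta\in I. \tag{3}$$

The proof, given in the appendix, has three steps. The chain rule shows that the substitution $y=g(x;\theta)$ turns $wf$ into the $\theta$-derivative of the density $p$. A cutoff of $f$, removed at fixed $y$, then gives (3) in integrated form. Finally, Fatou's lemma shows that the right-hand side of (3) is continuous.

## 3 Simplification and Relaxation

In this section, we describe what the proof saves and what it shows about condition (A.2).

### 3.1 Comparison with Earlier Proofs

| | Peng et al. [5] | Ren and Fu [10] | This work |
|---|---|---|---|
| Function $\varphi$ | measurable | bounded and measurable | measurable |
| Support of $X$ | $\mathbb{R}^n$ | bounded (unbounded case outlined) | $\mathbb{R}^n$ |
| Approximations to remove | truncation of $\varphi$, smoothing of $\varphi$, restriction to a cube | smoothing of $\varphi$, and a cube if the support is unbounded | cutoff of $f$ |
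| Integral theorems of vector calculus | Gauss–Green theorem | Leibniz rule for moving domains, divergence theorem | none |
| Convergence of derivatives uniformly in $\theta$ | used | used | not used |

Ren and Fu also treat boundary terms and locally invertible maps, which lie outside Theorem 1.

The individual tools in our proof are known:

- The substitution is Rubinstein's push-out [12].
- The identity in Step 1 is Liouville's formula, which underlies the method of characteristics [1, Section 8.1]. Its link to the GLR weight appears in [10, Proposition 2].
- Cutoffs at infinity are standard in transport theory [2].
- Applying the fundamental theorem of calculus pointwise before Fubini's theorem is familiar from the study of differentiable statistical models [14, Lemma 7.6].
- Step 3 combines the Vitali–Carathéodory majorant [13, Theorem 2.25] with the two-sided use of Fatou's lemma in Pratt [8].

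Our contribution is to arrange these tools so that $\varphi$ never has to be approximated. The appendix derives what it needs from them directly and relies on no result about GLR.

### 3.2 Tail Condition

Condition (A.2) enters the proof in a single estimate, which makes it easy to replace.

**Corollary 1.** *Theorem 1 remains true if (A.2) is replaced by either of the following conditions, with the other hypotheses unchanged:*

*(i) the range $g(\mathbb{R}^n;\theta)$ is the same for all $\theta\in I$;*

*(ii) $\displaystyle\int_I\mathbb{E}\left[\frac{|r(X;\theta)|}{1+|X|}\right]d\theta<\infty$, where $|\cdot|$ is the Euclidean norm.*

Case (i) covers all families of bijections of $\mathbb{R}^n$ that satisfy the other hypotheses. Case (ii) is a growth condition of the kind used by DiPerna and Lions [2]. When the range moves, (A.2) cannot simply be omitted, as a variant of the shifted exponential example in [10] shows.

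**Example 1.** *Let $n=1$, $f(x)=\exp(x-e^x)$, $g(x;\theta)=e^x+\theta$, and $\varphi\equiv1$. Then $r=e^{-x}$ and $w\equiv1$, so (A.1) and (A.3) hold. The left-hand side of (3) is $0$ and the right-hand side is $1$. Condition (A.2) fails because $rf\to1$ as $x\to-\infty$.*

## 4 Conclusions

We have proved the GLR unbiasedness theorem of [5] under its original conditions (A.1)–(A.3), using a change of variables, one cutoff, and the basic theorems of Lebesgue integration. The proof separates the roles of the conditions. Condition (A.1) identifies the weight, (A.2) excludes a contribution from the moving boundary of the range of $g$, and (A.3) makes the mean of the estimator finite and continuous.

## A Appendix

**Proof of Theorem 1**

*Proof.* Integrals without limits are over $\mathbb{R}^n$, and $\operatorname{div}$ and $\nabla$ act on $x$. For a $C^1$ function $a(x;\theta)$, let $\mathcal{L}a:=\partial_\theta a-\operatorname{div}(ar)$. Differentiating $J_gr=\partial_\theta g$ in $x_i$ gives

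$$\partial_{x_i}r=J_g^{-1}(\partial_\theta J_g)e_i-J_g^{-1}(\partial_{x_i}J_g)r .$$

Hence the two middle terms of (2) add up to $-\operatorname{div}r$, and

$$wf=\mathcal{L}f. \tag{4}$$

(If $f$ has a zero in $\mathbb{R}^n\times I$, its first derivatives vanish there because $f\ge0$, so (4) holds with $wf$ read as $0$.)

*Step 1: Push-out.* By (A.1) and the inverse function theorem, $(x,\theta)\mapsto(g(x;\theta),\theta)$ maps $\mathbb{R}^n\times I$ onto an open set $V$ and has a $C^2$ inverse $(y,\theta)\mapsto(h(y;\theta),\theta)$. For any function $a(x;\theta)$, define on $\mathbb{R}^n\times I$

$$a^*(y;\theta):=\begin{cases}a(h(y;\theta);\theta)\,|\det J_h(y;\theta)|,&(y,\theta)\in V,\\ 0,&\text{otherwise.}\end{cases}$$

The change of variables formula reads

$$\int\psi(y)\,a^*(y;\theta)\,dy=\int\psi(g(x;\theta))\,a(x;\theta)\,dx \tag{5}$$

for measurable $\psi$ and $a$, whenever either integrand is nonnegative or integrable.

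Differentiating $g(h(y;\theta);\theta)=y$ in $\theta$ gives $\partial_\theta h=-r(h;\theta)$, and differentiating this in $y$ gives $\partial_\theta J_h=-J_r(h;\theta)J_h$. By Jacobi's formula $\partial_\theta\log|\det A|=\operatorname{trace}((\partial_\theta A)A^{-1})$, we get $\partial_\theta\log|\det J_h|=-(\operatorname{div}r)(h;\theta)$. For $a\in C^1$, the chain rule therefore yields

$$\partial_\theta a^*=(\partial_\theta a-r^T\nabla a-a\operatorname{div}r)^*=(\mathcal{L}a)^*\quad\text{on }V. \tag{6}$$

If $a$ vanishes for $x$ outside a compact set $K$, then $a^*$ is $C^1$ and (6) holds on all of $\mathbb{R}^n\times I$. Indeed, $a^*$ and $(\mathcal{L}a)^*$ then vanish outside $\{(g(x;\theta),\theta):x\in K,\ \theta\in I\}$, a subset of $V$ that is closed in $\mathbb{R}^n\times I$.

*Step 2: The integrated identity.* Put $p:=f^*$ and $q:=(wf)^*$. By (5) and (A.3), the right-hand side of (3) equals

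$$H(\theta):=\int\varphi(y)\,q(y;\theta)\,dy .$$

Choose a $C^1$ function $\eta:\mathbb{R}\to[0,1]$ that equals $1$ on $(-\infty,0]$ and $0$ on $[1,\infty)$, with $|\eta'|\le2$. For integers $k\ge1$, let $\chi_k(x):=\prod_{i=1}^n\eta(|x_i|-k)$. By (4), $\mathcal{L}(\chi_kf)=\chi_kwf-fr^T\nabla\chi_k$. Fix $s<t$ in $I$. Since $\chi_k$ has compact support, we may integrate (6) with $a=\chi_kf$ to obtain, for every $y$,

$$(\chi_kf)^*(y;t)-(\chi_kf)^*(y;s)=\int_s^t(\chi_kwf)^*(y;\theta)\,d\theta-R_k(y), \tag{7}$$

where $R_k(y):=\int_s^t(fr^T\nabla\chi_k)^*(y;\theta)\,d\theta$. By Tonelli's theorem, (5), and (A.2),

$$\int|R_k|\,dy\le\int_s^t\!\!\int|fr^T\nabla\chi_k|\,dx\,d\theta\le2(t-s)\sum_{i=1}^n\int_{k\le|z|\le k+1}\tau_i(z)\,dz\longrightarrow0. \tag{8}$$

Thus, along a subsequence, $R_k(y)\to0$ for almost every $y$. In the same way, (A.3) gives

$$\int\!\!\int_s^t|\varphi(y)\,q(y;\theta)|\,d\theta\,dy\le(t-s)\int S\,dx<\infty, \tag{9}$$

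so $\varphi(y)q(y;\cdot)$ is integrable on $[s,t]$ for almost every $y$.

Fix a $y$ with both properties, multiply (7) by the number $\varphi(y)$, and let $k\to\infty$ along the subsequence. Since $0\le\chi_k\le1$ and $\chi_k\to1$ pointwise, dominated convergence gives

$$\varphi(y)p(y;t)-\varphi(y)p(y;s)=\int_s^t\varphi(y)\,q(y;\theta)\,d\theta\quad\text{for almost every }y. \tag{10}$$

By (9), the right-hand side is integrable in $y$. So $\varphi(\cdot)p(\cdot;\theta)$, which is integrable for one $\theta\in I$ by (5), is integrable for all $\theta\in I$. Integrating (10) and using Fubini's theorem, we obtain

$$\mu(t)-\mu(s)=\int_s^tH(\theta)\,d\theta. \tag{11}$$

*Step 3: Continuity of $H$.* There is an integrable, lower semicontinuous function $B:\mathbb{R}^n\to[0,\infty]$ with $B\ge S$. To construct it, choose for each $j\in\mathbb{Z}$ an open set $U_j\supset\{S>2^j\}$ whose measure exceeds that of $\{S>2^j\}$ by at most $4^{-|j|}$. Then $B:=\sum_j2^j\mathbf{1}_{U_j}$ has the required properties, because $S\le\sum_j2^j\mathbf{1}\{S>2^j\}\le2S$.

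For fixed $y$, consider the two functions

$$\theta\longmapsto B^*(y;\theta)\pm\varphi(y)\,q(y;\theta).$$

They are nonnegative because $B\ge S$. They are lower semicontinuous on the open set $\{\theta:(y,\theta)\in V\}$, where $h$, $J_h$, and $q$ are continuous, and they vanish outside it. Hence they are lower semicontinuous on $I$. By Fatou's lemma, so are their integrals over $y$, which by (5) equal

$$\int B\,dx\pm H(\theta).$$

The first term is a finite constant, so both $H$ and $-H$ are lower semicontinuous. Thus $H$ is continuous, and (11) gives $\mu'=H$ at every point of $I$. □

**Proof of Corollary 1**

*Proof.* Condition (A.2) was used only in (8), in order to derive (10).

In case (i), $V=D\times I$, where $D$ is the common range. For $y\in D$, integrating (6) with $a=f$ and multiplying by $\varphi(y)$ gives (10). For $y\notin D$, both sides of (10) vanish.

In case (ii), use the cutoffs $\chi_k(x):=\eta(|x|/k-1)$ instead. They satisfy

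$$|\nabla\chi_k(x)|\le\frac2k\,\mathbf{1}\{k\le|x|\le2k\}\le\frac{6}{1+|x|}\,\mathbf{1}\{|x|\ge k\}.$$

The double integral in (8) therefore tends to zero by (ii) and dominated convergence. The rest of the proof is unchanged in both cases. □
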